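# Distance-Based Generalisation Bounds for Fine-Tuning from Data-Dependent Initialisations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalisation of fine-tuned networks whose pre-trained weights may depend on the fine-tuning data. Gouk, Hospedales and Pontil bounded the generalisation gap by the distance from the pre-trained weights in the maximum absolute row sum (MARS) norm. Their bound requires those weights to be independent of the data, and it contains a factor $2^L$ for $L$ layers. We prove a bound for any tree of successive fine-tuning stages, in which every network below the root may depend arbitrarily on the data of all tasks. Its constants are independent of the depth, the width and the number of stages, and a lower bound matches it for every tree. With one stage and one task, it gives the earlier theorem without the factor $2^L$. With two stages, it shows that when tasks are fine-tuned within relative distance $S$ of a common network, all but $S^{-2}$ of them keep a distance-based guarantee, however that network was obtained. Letting each stage choose which layers to move costs only a logarithm of the depth.

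## 1 Introduction

A fine-tuned network often ends up close to the network from which it started. Gouk et al. (2021) turned this observation into a guarantee. Their bound on the generalisation gap does not involve the width, and is proportional to the relative MARS distance $S$ that the weights may travel.

The guarantee assumes that pre-training has not seen the fine-tuning data, and this assumption often fails. Gouk et al. themselves point out that popular benchmarks overlap with ImageNet. In multi-task learning and meta-learning, the initialisation is deliberately fitted to the tasks on which it is then adapted. Many models also pass through several rounds of training on nested datasets. A wide pre-trained network can store a separate subnetwork for every task, so it is not clear that distance from it still controls anything.

We show that it does. Consider $T$ tasks with $m$ examples each, and an initialisation chosen after seeing all of them. Up to the usual scale factors, the average generalisation gap is at most
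$$\frac{S}{\sqrt m}+\frac1{\sqrt{Tm}}.$$
This is a special case of a bound for arbitrary trees of fine-tuning stages, in which each stage contributes according to its length and the amount of data that shares it. We also prove a matching lower bound.

The proof regards all task networks as one shared network that receives task-specific side inputs at every layer. Each side input is given a price. A counting argument then shows that activation functions can gain very little over these prices, however many layers there are.

## 2 Related Work

The closest work is that of Gouk et al. (2021). We use their setting, and our Lemma 4 is their argument for splitting a layer into its initial value and a displacement. Their factor $2^L$ comes from the peeling method of Neyshabur et al. (2015). For MARS-bounded networks with $d$ inputs and no distance constraint, Golowich et al. (2018) replaced $2^L\sqrt{\log d}$ by $\sqrt{L+\log d}$. A factor $\sqrt L$ remains in the recent bounds of Nakhleh and Nowak (2026). Shamir (2026) gives width-free bounds under Frobenius and operator norm constraints, without reference weights. He charges the error made in a layer to the norm that the layer destroys, and the first step of our Lemma 2 uses similar accounting.

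Other bounds based on distance from initialisation use covering numbers (Bartlett et al., 2017) or PAC-Bayesian analysis (Li and Zhang, 2021; Ju et al., 2022), or treat shallow networks (Lei and Xie, 2026). They take the reference weights to be independent of the sample. Dependence can be paid for through mutual information (Xu and Raginsky, 2017) or differential privacy (Dziugaite and Roy, 2018). These approaches restrict the pre-training algorithm, which we leave arbitrary.

Bounds with one term for a shared component and one for each task go back to Baxter (2000). Maurer et al. (2016) treat a shared representation that individual tasks cannot modify. Denevi et al. (2019) and Khodak et al. (2019) learn an initialisation for convex problems. Zakerinia et al. (2025) treat deep multi-task networks through low-dimensional parametrisations. In our setting every task may modify every weight, and nothing limits the number of shared parameters.

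Our counting argument uses the triangular criterion from the polynomial method in extremal set theory (Babai and Frankl, 1992). The count it produces is the one that the reflection principle gives for a single random walk. Here the order of the steps is allowed to depend on the walk.

## 3 Generalisation Bounds for Lineages of Networks

We consider networks $f_W=\phi_L\circ\dots\circ\phi_1$ with $\phi_j(x)=\varphi(W_jx)$. They have $d$ inputs, $c$ outputs and arbitrary hidden widths. The activation $\varphi$ is 1-Lipschitz and $\varphi(0)=0$; the peeling lemma of Gouk et al. also uses the latter condition. The loss $\ell(y,\cdot)$ takes values in $[0,1]$ and is $\rho$-Lipschitz in the Euclidean norm. The inputs satisfy $\|x_i\|_\infty\le C_\infty$. The MARS norm is $\|W\|_\infty=\max_u\sum_{u'}|W_{u,u'}|$. We fix norm bounds $B_j>0$ and write $B=\prod_jB_j$.

Suppose that $W^0$ is independent of a sample of size $m$ and that $\|W_j^0\|_\infty\le B_j$. Theorem 1 of Gouk et al. concerns the networks with $\|W_j\|_\infty\le B_j$ and $\|W_j-W_j^0\|_\infty\le D_j$. With probability $1-\delta$, the expected loss of each exceeds its training loss by at most
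$$\frac{4\sqrt{\log(2d)}\,c\rho C_\infty\,2^LBS}{\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}},\qquad S=\sum_{j=1}^L\frac{D_j}{B_j}.\tag{1}$$

Now let there be $T$ tasks. Task $t$ has $m_t$ examples from its own distribution, and all $n=\sum_tm_t$ examples are independent. Let $G_t(W)$ be the expected loss of $f_W$ on task $t$ minus its training loss on that task.

Fix a rooted tree with levels $V_0,\dots,V_q$, whose leaves all lie in $V_q$ and are the tasks. Let $I_v$ be the set of examples below the vertex $v$, and let $n_v=|I_v|$. The root carries a fixed network $W^0$. A *lineage* $\mathbf W$ assigns a network $W^v$ to every other vertex. We require, for all $j$,
$$\|W_j^v\|_\infty\le B_j\quad\text{for all }v,\qquad \|W_j^v-W_j^{\mathrm{pa}(v)}\|_\infty\le D_{r,j}\quad\text{for }v\in V_r,\ r\ge1,\tag{2}$$
where $\mathrm{pa}(v)$ is the parent of $v$. Fixing the root loses nothing, since taking $W^0=0$ and $D_{1,j}=B_j$ leaves the first stage constrained only in norm. The gap of a lineage is
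$$G(\mathbf W)=\sum_t\frac{m_t}{n}\,G_t(W^t).$$

The length of stage $r$ is $S_r=\sum_jD_{r,j}/B_j$. Write $S_{>r}=\sum_{r'>r}S_{r'}$ and $\bar S=\min\{1,S_{>0}\}$, and define
$$a_r=\min\{1,S_{>r-1}\}-\min\{1,S_{>r}\},\qquad \Phi=\sum_{r=1}^qa_r\sum_{v\in V_r}\sqrt{n_v}.$$
Thus $a_r\le S_r$ is the part of stage $r$ that falls within the last unit of distance travelled.

**Theorem 1.** *For all $\delta\in(0,1)$, with probability at least $1-\delta$, every lineage satisfies*
$$G(\mathbf W)\le64\big(\sqrt{\log(2d)}+9\big)\,c\rho C_\infty B\,\frac{\Phi}{n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

The proof is in Appendix A. The bound is uniform over lineages, so every network below the root may be chosen using all of the data. In the setting of (1), the proof gives smaller constants.

**Corollary 1.** *The first term of (1) can be replaced by*
$$\frac{4\big(\sqrt{\log(2d)}+5\big)\,c\rho C_\infty B\min\{1,S\}}{\sqrt m}.$$

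This improves on (1) for every $L\ge3$, by a factor of at least $2^{L-3}$.

The constraints (2) decide in advance how far each layer may move. A regulariser that acts on the sum of the layer distances leaves this choice to the data, and different tasks may choose differently. The next result covers that case.

**Theorem 2.** *Replace the distance constraints in (2) by*
$$\sum_j\frac{\|W_j^v-W_j^{\mathrm{pa}(v)}\|_\infty}{B_j}\le S_r\qquad(v\in V_r,\ r\ge 1).$$
*Then Theorem 1 holds with $64(\sqrt{\log(2d)}+9)$ replaced by $A\sqrt{\log(2dL)}$, where $A$ is a universal constant.*

Appendix B gives the proof. It also gives an example in which the Rademacher complexity of this larger class does grow like $\sqrt{\log L}$. Our last theorem, proved in Appendix C, shows that $\Phi$ is the right quantity.

**Theorem 3.** *There is a universal constant $a>0$ with the following property. Let $\varphi$ be the ReLU, and fix any tree and any $L,B_j,D_{r,j},c,\rho,C_\infty$. Put $K=\rho\sqrt c\,C_\infty B\bar S$. Suppose that $d\ge(2+2K^2)^8$ and that $m_t\ge c(2+2K^2)\log_2d$ for all $t$. Then there are a root network of hidden width $d+c$, a distribution with a finite label set, and a $\rho$-Lipschitz loss with values in $[0,1]$, such that*
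$$\mathbb E\sup_{\mathbf W}G(\mathbf W)\ge a\sqrt{\log(2d)}\,c\rho C_\infty B\,\frac\Phi n.$$

Three observations follow. (i) In this range, no factor in the first term of Theorem 1 can be improved by more than a constant. This includes the product $B$ and, for general Lipschitz losses, the factor $c$. (ii) The contributions of the stages add, and no constant is lost from one stage to the next. (iii) A stage that is followed by a total relative distance of one or more has no effect on the worst-case rate.

## 4 Fine-Tuning with Shared Data

### 4.1 Overlap with the Pre-Training Data

Suppose that all $T$ tasks have $m$ examples and are fine-tuned from a single network, which may have been trained on all of their data.

**Corollary 2.** *With probability at least $1-\delta$, the following holds for all networks $\bar W,W^1,\dots,W^T$ with layer norms at most $B_j$ and $\|W_j^t-\bar W_j\|_\infty\le D_j$. For every $k\le T$, the average of the $k$ largest gaps $G_t(W^t)$ is at most*
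$$4\big(\sqrt{\log(2d)}+13\big)c\rho C_\infty B\left(\frac{\min\{1,S\}}{\sqrt m}+\frac1{\sqrt{km}}\right)+3\sqrt{\frac{\log(2eT/k)+k^{-1}\log(2/\delta)}{2m}}.$$

Take $k=\lceil S^{-2}\rceil$, assuming there are that many tasks. Then all but at most $S^{-2}$ tasks satisfy Corollary 1, up to a constant factor and a $\log T$ in the confidence term. The number of exceptions does not grow with $T$. Exceptions cannot be ruled out, because Theorem 3 applied to $k$ tasks shows that the term $1/\sqrt{km}$ is needed. The case $k=1$ shows that the independence assumption cannot simply be deleted from (1).

Corollary 2 is not a formal consequence of single-task complexity bounds. Consider an abstract model on a domain of $S^{-2}\le m$ points. Pre-training chooses functions $g_1,\dots,g_T$ with values in $[-1,1]$, and fine-tuning chooses a combination $\sum_tw_tg_t$ with $\|w\|_1\le S$. The Rademacher complexity is $O(S\sqrt{\log(2T)/m})$ for each fixed pre-trained model, and at most $1/\sqrt m$ over all of them. Yet fitting $g_t$ to task $t$ gives complexity of order $1/\sqrt m$ on every task at once. Corollary 2 shows that MARS-bounded networks cannot behave like this.

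### 4.2 Learning the Initialisation

One can minimise the pooled training loss over a whole lineage, learning the intermediate networks together with the task networks. By Theorem 1 and Hoeffding's inequality, the pooled expected loss of the minimiser exceeds that of the best lineage by
$$O\left(\sqrt{\log(2d)}\,c\rho C_\infty B\,\frac\Phi n+\sqrt{\frac{\log(2/\delta)}{n}}\right)$$
with probability $1-\delta$. For one shared initialisation, $\Phi/n\le S/\sqrt m+1/\sqrt{Tm}$. After $S^{-2}$ tasks, this guarantee is therefore of the same order as if the best initialisation had been known in advance.

### 4.3 Networks without a Common Ancestor

The tree can also be introduced purely for the analysis.

**Corollary 3.** *Fix a metric $\Delta$ on the tasks, with covering numbers $\mathcal N(\epsilon)$, and weights $\theta_j\ge0$ that sum to one. Theorem 1 holds for all families $(W^t)$ with $\|W_j^t\|_\infty\le B_j$ and $\|W_j^t-W_j^{t'}\|_\infty\le\theta_jB_j\Delta(t,t')$, with $\Phi$ replaced by*
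$$4\sqrt n\int_0^{1/2}\sqrt{\mathcal N(\epsilon)}\,d\epsilon.$$

For example, consider a sequence of tasks with $m$ examples each, in which consecutive networks lie within the radii $D_j$ of each other and data may be reused freely. Then $\Delta(t,t')=S|t-t'|$ and $\mathcal N(\epsilon)\le1+TS/\epsilon$. The factor $\Phi/n$ becomes $O(\sqrt{S/m}+1/\sqrt{Tm})$.

## 5 Conclusion

MARS distance controls generalisation even when it is measured from weights that were fitted to the same data, provided those weights are shared between enough tasks. We have determined the worst-case rate for every tree of stages, and the depth enters it only through the norms and the distances. The results are worst-case statements, and the product of the layer norms can make them numerically large for practical networks. The lower bound uses a specially constructed loss, so particular losses may admit a better dependence on $c$.

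## A Proof of Theorem 1

For a bounded set $\mathcal V\subset\mathbb R^n$, write $R(\mathcal V)=\mathbb E\sup_{e\in\mathcal V}\langle\sigma,e\rangle$, where $\sigma$ has independent uniform signs. Put $\kappa=\sqrt{2\log(2d)}$. We use four standard results.

**(F1)** For a class of $[0,1]$-valued losses on $n$ independent examples, with probability $1-\delta$ the gap is uniformly at most $\frac2nR(\mathcal L)+3\sqrt{\log(2/\delta)/(2n)}$. Here $\mathcal L$ is the set of loss vectors on the sample (Mohri et al., 2018, Theorem 3.3). The proof, by symmetrisation and McDiarmid's inequality, does not need identical distributions.

**(F2)** If $\mathcal L$ is obtained by applying $\rho$-Lipschitz functions to $c$ outputs whose vectors of values range over $\mathcal O_1,\dots,\mathcal O_c$, then $R(\mathcal L)\le\sqrt2\rho\sum_uR(\mathcal O_u)$ (Maurer, 2016).

**(F3)** For a bounded set of pairs $(f,b)\in\mathbb R^n\times\mathbb R$ and 1-Lipschitz maps $\psi_i$, we have $\mathbb E\sup[\sum_i\sigma_i\psi_i(f_i)-b]\le\mathbb E\sup[\langle\sigma,f\rangle-b]$ (Meir and Zhang, 2003).

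**(F4)** Let $\mathcal V\subset[-1,1]^n$ and $Y=\sup_{e\in\mathcal V}\langle\sigma,e\rangle$. If $|\mathcal V|\le2d$, then $\mathbb EY\le\kappa\sqrt n$. For any $\mathcal V$, each tail of $Y-\mathbb EY$ at $z\ge0$ has probability at most $e^{-z^2/(2n)}$ (Boucheron et al., 2013). Integrating gives $\mathbb E(Y-\mathbb EY-z)_+\le\sqrt{\pi n/2}\,e^{-z^2/(2n)}$.

Facts (F3) and (F4) also hold with a standard Gaussian vector in place of $\sigma$.

### A.1 Peeling with Prices

A sign vector is *balanced* if its entries sum to zero. For an integer $\lambda\ge1$, its *walk* is $X_k(\tau)=\lambda+\sum_{i\le k}\tau_i$, for $0\le k\le n$. The walk starts and ends at $\lambda$.

**Lemma 1.** *Let $\tau$ be balanced, and suppose that its walk visits zero. There is a polynomial $p$ of degree at most $n/2-\lambda$ with $p(\tau)\ne0$ and the following property. If $\omega\ne\tau$ is balanced and $p(\omega)\ne0$, then $|X_k(\omega)|\ge|X_k(\tau)|$ for all $k$, with strict inequality for some $k$.*

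*Proof.* Write $z_k=|X_k(\tau)|$, and choose $k_0$ with $z_{k_0}=0$. There are $(k_0-\lambda)/2$ indices $k\le k_0$ with $z_k=z_{k-1}+1$. For each of them, include in $p$ the affine factor
$$X_{k-1}(\omega)+z_{k-1}\omega_k\quad\text{if }z_{k-1}>0,\qquad\qquad\omega_k+\tau_k\quad\text{if }z_{k-1}=0.$$
None of these factors vanishes at $\tau$.

Suppose that none vanishes at $\omega$. We show by induction that $|X_k(\omega)|\ge z_k$ for $k\le k_0$. If $|X_{k-1}(\omega)|>z_{k-1}$, then parity makes the difference at least two, and the claim follows. The claim is also immediate if $z_k=z_{k-1}-1$, or if $X_{k-1}(\omega)=z_{k-1}=0$. In the remaining case, $|X_{k-1}(\omega)|=z_{k-1}>0$ and $z_k=z_{k-1}+1$. The factor at $k$ then forces $\omega_k$ to have the sign of $X_{k-1}(\omega)$, as required.

If equality holds for all $k\le k_0$, then $\omega$ and $\tau$ agree up to $k_0$. Indeed, a step from a given nonzero position is determined by the next absolute value, and a step from zero is fixed by its factor.

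Apply the same construction to the reversed walk $X_n,X_{n-1},\dots,X_{k_0}$, whose steps are $-\omega_n,-\omega_{n-1},\dots$. This adds $(n-k_0-\lambda)/2$ factors and handles the remaining indices. ∎

Let $\Psi$ be the set of 1-Lipschitz maps $\psi$ with $\psi(0)=0$, acting coordinatewise. A *dictionary* is a nonempty bounded set $\mathcal D\subset[-1,1]^n\times\mathbb R$ that contains $(-e,b)$ whenever it contains $(e,b)$. We call $b$ the price of $e$. Let $\mathcal K$ be the smallest convex set that contains $\mathcal D$ and is closed under $(f,b)\mapsto(\psi(f),b)$ for all $\psi\in\Psi$. For any set $\mathcal A$ of pairs, put
$$Z_{\mathcal A}(\sigma)=\sup_{(f,b)\in\mathcal A}\big[\langle\sigma,f\rangle-b\big].$$

**Lemma 2.** *(a) If $n$ is even and $\lambda\ge1$ is an integer, then at most $\binom n{n/2-\lambda}$ balanced vectors $\tau$ satisfy $Z_{\mathcal K}(\tau)>Z_{\mathcal D}(\tau)+4\lambda$.*

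*(b) For every $n$, we have $\mathbb EZ_{\mathcal K}(\sigma)\le\mathbb EZ_{\mathcal D}(\sigma)+7\sqrt n$.*

*Proof.* Passing to its closure, we may assume that $\mathcal D$ is compact. Write $\operatorname{osc}f=\max_if_i-\min_if_i$.

*Step 1: charging for activations.* Let $\mathcal A_0=\operatorname{conv}\mathcal D$ and
$$\mathcal A_l=\operatorname{conv}\Big\{\big(\psi(f),\ b+\lambda\operatorname{osc}(f-\psi(f))\big):(f,b)\in\mathcal A_{l-1},\ \psi\in\Psi\Big\}.$$
These sets are compact by the Arzelà–Ascoli theorem. They increase with $l$, because $\Psi$ contains the identity.

We claim that for each $(f,b)\in\mathcal K$ and each sign, some $\mathcal A_l$ contains a pair $(\pm f,b')$ with
$$b'\le b+\lambda(4-2\operatorname{osc}f).\tag{3}$$
This holds on $\mathcal D$. It is preserved by convex combinations, since $\operatorname{osc}$ is convex. As $\Psi=-\Psi$, it remains to treat $g=\psi(f)$ with the positive sign.

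Let $g_i$ and $g_{i'}$ be a largest and a smallest entry of $g$. Replacing $(f,\psi)$ by $(-f,\psi(-\,\cdot))$ if necessary, assume that $J=f_i-f_{i'}\ge0$. Then $J\ge\operatorname{osc}g$. The map $z\mapsto z-\psi(z)$ is nondecreasing and 2-Lipschitz. It rises by $J-\operatorname{osc}g$ on $[f_{i'},f_i]$, and by at most $2(\operatorname{osc}f-J)$ on the rest of $[\min f,\max f]$. Hence
$$\operatorname{osc}(f-g)\le2\operatorname{osc}f-2\operatorname{osc}g,$$
which proves (3) for $g$.

Write $Z_l=Z_{\mathcal A_l}$. By (3), $Z_{\mathcal K}\le\sup_lZ_l+4\lambda$. Fix $l_*\ge1$, and call a balanced $\tau$ *bad* if $Z_{l_*}(\tau)>Z_0(\tau)$. The sets of bad vectors increase with $l_*$, so for (a) it suffices to bound the size of each.

*Step 2: the best activation.* A *candidate* is a pair $(f,b)\in\mathcal A_{l_*-1}$ together with a permutation $\pi$ that sorts $f$ in nonincreasing order. Its *rank* is the least $l$ with $(f,b)\in\mathcal A_l$. Let $\gamma_k=f_{\pi(k)}-f_{\pi(k+1)}$, and let $X_k^\pi(\tau)$ be the walk with its steps taken in the order $\pi$.

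As $\psi$ ranges over $\Psi$, the differences $\eta_k=\psi(f_{\pi(k)})-\psi(f_{\pi(k+1)})$ range over all choices with $|\eta_k|\le\gamma_k$. For balanced $\tau$, summation by parts gives
$$\langle\tau,\psi(f)\rangle-\lambda\operatorname{osc}(f-\psi(f))=\sum_{k<n}\eta_k\big(X_k^\pi(\tau)-\lambda\big)-\lambda\sum_{k<n}(\gamma_k-\eta_k).$$
Maximising over $\psi$ and subtracting $b$ gives the *value* of the candidate,
$$H(\tau)=\sum_{k<n}\gamma_k\big(|X_k^\pi(\tau)|-\lambda\big)-b.\tag{4}$$
For $1\le l\le l_*$, the number $Z_l(\tau)$ is the largest value of a candidate of rank less than $l$. If the walk is never negative, then $H(\tau)=\langle\tau,f\rangle-b$.

*Step 3: counting bad vectors.* For each bad $\tau$, choose a candidate of least rank among those with value $Z_{l_*}(\tau)$. List the chosen candidates in nondecreasing order of rank. Let $\iota(\tau)$ be the position of the first listed candidate with value $Z_{l_*}(\tau)$ at $\tau$. This candidate also has the least possible rank, say $l$.

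Its walk under $\tau$ is negative somewhere. Otherwise we would have $Z_{l_*}(\tau)=\langle\tau,f\rangle-b\le Z_l(\tau)$. This contradicts badness if $l=0$, and the minimality of the rank if $l\ge1$. The walk therefore visits zero. Let $p_\tau$ be the polynomial of Lemma 1 for the order $\pi$ of this candidate, and give $\tau$ the key
$$\Big(Z_{l_*}(\tau),\ -\iota(\tau),\ \sum_k|X_k^\pi(\tau)|\Big).$$

Suppose that $\omega\ne\tau$ is bad and $p_\tau(\omega)\ne0$. By Lemma 1 and (4), candidate $\iota(\tau)$ has value at least $Z_{l_*}(\tau)$ at $\omega$. Thus $Z_{l_*}(\omega)\ge Z_{l_*}(\tau)$. If these are equal, then $\iota(\omega)\le\iota(\tau)$. If the positions are also equal, Lemma 1 makes the third component strictly larger for $\omega$. In every case, $\omega$ has a lexicographically larger key than $\tau$.

Ordered by key, the matrix $(p_\tau(\omega))$ is therefore triangular with nonzero diagonal. So the $p_\tau$ are linearly independent as functions on balanced vectors.

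Put $k=n/2-\lambda$, and use the variables $y_i=(1+\omega_i)/2\in\{0,1\}$ with monomials $y_I=\prod_{i\in I}y_i$. On balanced vectors, for $|I|\le k$,
$$\binom{n/2-|I|}{k-|I|}\,y_I=\sum_{I'\supset I,\ |I'|=k}y_{I'}.$$
Polynomials of degree at most $k$ thus span a space of dimension at most $\binom nk$ there. This proves (a). If $\lambda>n/2$, no walk visits zero and there are no bad vectors.

*Step 4: independent signs.* Let $n$ be even and let $\tau$ be uniform on the balanced vectors. By (a) and the inequality $\binom n{n/2}\ge2^n/\sqrt{2n}$,
$$\mathbb E\big[Z_{\mathcal K}(\tau)-Z_{\mathcal D}(\tau)\big]\le4\sum_{\lambda=0}^{n/2}\frac{\binom n{n/2-\lambda}}{\binom n{n/2}}\le2+2\sqrt{2n}.$$
We can obtain $\tau$ from $\sigma$ by flipping $|\sum_i\sigma_i|/2$ uniformly chosen entries of the majority sign. By symmetry, $\tau$ is uniform and independent of $\sum_i\sigma_i$. The flips change each of $Z_{\mathcal K}$ and $Z_{\mathcal D}$ by at most $|\sum_i\sigma_i|$, whose mean is at most $\sqrt n$. Hence
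$$\mathbb E\big[Z_{\mathcal K}(\sigma)-Z_{\mathcal D}(\sigma)\big]\le2+(2+2\sqrt2)\sqrt n.$$
For odd $n$, append a zero coordinate to every vector. This proves (b) for $n\ge3$, where $2+(2+2\sqrt2)\sqrt{n+1}\le7\sqrt n$. For $n\le2$, use $Z_{\mathcal K}\le Z_{\mathcal D}+2n$. ∎

The prices allow us to treat networks that receive side inputs.

**Lemma 3.** *Let $\mathcal E_0,\dots,\mathcal E_{k_*}\subset[-1,1]^n$ be nonempty and symmetric. Fix $\alpha_{k,j}\ge0$ with $\sum_j\alpha_{k,j}\le s_k$ for $k\ge1$, and put $s_0=1$. Let $\mathcal V$ consist of all vectors $\pm h_{j,u}$ that can be obtained from*
$$h_{0,u}\in\mathcal E_0,\qquad h_{j,u}=\psi_j\Big(\sum_{u'}w_{j,u,u'}h_{j-1,u'}+\sum_{k\ge1}\alpha_{k,j}e_{k,j,u}\Big),$$
*where $\psi_j\in\Psi$, $\sum_{u'}|w_{j,u,u'}|\le1$ and $e_{k,j,u}\in\mathcal E_k$. Then*
$$R(\mathcal V)\le\sum_{k\ge0}s_k\Big(R(\mathcal E_k)+\big(9+\sqrt{2k}\big)\sqrt n\Big).$$

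*Proof.* Let $\mathcal D$ consist of $(0,0)$ and the members of each $\mathcal E_k$, the latter at price $M_k=R(\mathcal E_k)+\sqrt{2kn}$. By (F4),
$$\mathbb EZ_{\mathcal D}\le\sqrt{\pi n/2}\sum_{k\ge0}e^{-k}\le2\sqrt n.$$
Lemma 2 then gives $\mathbb EZ_{\mathcal K}\le9\sqrt n$. Define
$$\Lambda_j=1+\sum_{j'\le j}\sum_{k\ge1}\alpha_{k,j'},\qquad b_j=M_0+\sum_{j'\le j}\sum_{k\ge1}\alpha_{k,j'}M_k.$$

We show by induction that $(\pm h_{j,u},b_j)/\Lambda_j\in\mathcal K$. This is clear for $j=0$. By symmetry and convexity, $\mathcal K$ contains $(\sum_{u'}w_{j,u,u'}h_{j-1,u'},\,b_{j-1})/\Lambda_{j-1}$. Combine this pair with the pairs $(e_{k,j,u},M_k)$, using the convex weights $\Lambda_{j-1}/\Lambda_j$ and $\alpha_{k,j}/\Lambda_j$. Applying $z\mapsto\pm\psi_j(\Lambda_jz)/\Lambda_j$ completes the induction.

It follows that $\pm\langle\sigma,h_{j,u}\rangle\le b_j+\Lambda_jZ_{\mathcal K}$. Since $Z_{\mathcal K}\ge0$, this is at most $\sum_ks_k(M_k+Z_{\mathcal K})$. Take the supremum and then the expectation. ∎

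### A.2 From Side Inputs to Lineages

Divide the inputs by $C_\infty$ and each $W_j$ by $B_j$. Replace the activation in layer $j$ by $z\mapsto\varphi(P_jz)/P_j$, where $P_j=C_\infty B_1\cdots B_j$. The new activations lie in $\Psi$, and the outputs are divided by $C_\infty B$. We may therefore assume that $C_\infty=B_j=1$. We may also assume that $S_{>0}>0$, since otherwise there is only one lineage and (F1) suffices.

For a lineage and $0\le j\le L$, define $h_{j,u}\in[-1,1]^n$ as follows. Its $i$th entry is the value of unit $u$ in layer $j$ at the input $x_i$, computed by the network of the task that owns example $i$. Let $\mathcal U$ be the convex hull of all $\pm h_{j,u}$, over all units, layers and lineages. Put
$$\mathcal U_r=\{e\in\mathbb R^n:\ e|_{I_v}\in\mathcal U|_{I_v}\text{ for all }v\in V_r\}.$$
These sets contain $\mathcal U$ and increase with $r$, and $R(\mathcal U_r)=\sum_{v\in V_r}R(\mathcal U|_{I_v})$.

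For $0<s<S_{>0}$, define
$$r(s)=\min\{r:S_{>r}\le s\},\qquad U(s)=R(\mathcal U_{r(s)}),\qquad N(s)=\sum_{v\in V_{r(s)}}\sqrt{n_v}.$$
All three functions are nonincreasing, and $\Phi=\int_0^{\bar S}N(s)\,ds$. Finally, let $\xi_j=\max_u\mathbb E\sup_{\mathbf W}\langle\sigma,h_{j,u}\rangle$.

**Lemma 4.** *We have $\xi_L\le R(\mathcal U)$ and $\xi_L\le\int_0^{S_{>0}}U(s)\,ds$.*

*Proof.* The first bound is immediate. For the second, write each task network as $W^0$ plus the displacements along its branch. The displacement of stage $r$ is constant on each $I_v$ with $v\in V_r$. Its contribution to the pre-activation of $h_{j,u}$ therefore lies in $D_{r,j}\mathcal U_r$.

Remove the activation using (F3). Since $W_j^0$ is fixed and has norm at most one, and $\sigma$ is symmetric,
$$\xi_j\le\xi_{j-1}+\sum_rD_{r,j}R(\mathcal U_r).$$
Sum over $j$, using $\xi_0=0$ and $\sum_rS_rR(\mathcal U_r)=\int_0^{S_{>0}}U$. ∎

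*Proof of Theorem 1.* Let $s_*=\min\{S_{>0},1/8\}$, and fix $s<s_*$ and $v\in V_{r(s)}$. Put $r_k=r(2^{-k}s)$, and choose $k_*$ with $S_{>r_{k_*}}=0$. For a task $t$ below $v$, let $v_k$ be its ancestor at level $r_k$. Then
$$W^t=W^v+\sum_{k=1}^{k_*}\big(W^{v_k}-W^{v_{k-1}}\big).\tag{5}$$
The $k$th difference is constant on $I_{v_k}$. Its norm in layer $j$ is at most $\alpha_{k,j}=\sum_{r_{k-1}<r\le r_k}D_{r,j}$, and $\sum_j\alpha_{k,j}\le s_k:=2^{1-k}s$.

On $I_v$, the vectors $h_{j,u}$ therefore have the form in Lemma 3. The shared weights are $W^v$, the set $\mathcal E_0$ consists of the $2d$ signed input coordinates, and $\mathcal E_k=\mathcal U_{r_k}|_{I_v}$. Also $\sum_{k\ge1}s_k(9+\sqrt{2k})\le22s\le3$. Applying the lemma and summing over $v$ gives
$$U(s)\le(\kappa+12)N(s)+\sum_{k\ge1}2^{1-k}s\,U(2^{-k}s)\le(\kappa+12)N(s)+4\int_0^sU,$$
where the last step uses the monotonicity of $U$. Integrate over $(0,s_*)$. Since $4s_*\le1/2$ and $U\le n$, we obtain
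$$\int_0^{s_*}U\le2(\kappa+12)\Phi.$$

If $S_{>0}\le1/8$, Lemma 4 bounds $\xi_L$ by this integral. Otherwise $\xi_L\le R(\mathcal U)\le8\int_0^{1/8}U$. In both cases $\xi_L\le16(\kappa+12)\Phi$. Undoing the normalisation, (F1) and (F2) give
$$G(\mathbf W)\le\frac{2\sqrt2\,c\rho C_\infty B\,\xi_L}{n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{6}$$
The theorem follows because $32\sqrt2(\kappa+12)\le64(\sqrt{\log(2d)}+9)$. ∎

### A.3 The Corollaries

*Proof of Corollary 1.* On a single task, every unit arises from the signed input coordinates by convex combinations and maps in $\Psi$. Lemma 2 with zero prices gives $R(\mathcal U)\le(\kappa+7)\sqrt m$. By Lemma 4, $\xi_L\le\min\{1,S\}(\kappa+7)\sqrt m$. Substitute this in (6). ∎

*Proof of Corollary 2.* Fix a set of $k$ tasks, and take $\bar W$ as a single first-stage network constrained only in norm. The preceding proof gives $R(\mathcal U)\le R(\mathcal U_2)\le(\kappa+7)k\sqrt m$. Lemma 3, with shared weights $\bar W$, $\mathcal E_1=\mathcal U_2$ and $s_1=S$, gives
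$$R(\mathcal U)\le(\kappa+9)\sqrt{km}+S\Big((\kappa+7)k\sqrt m+\big(9+\sqrt2\big)\sqrt{km}\Big).$$
Together these imply $\xi_L\le(\kappa+18)(\sqrt{km}+\min\{1,S\}k\sqrt m)$. Apply (6) with failure probability $\delta/(2^k\binom Tk)$, and take a union bound over all nonempty sets of tasks. ∎

*Proof of Corollary 3.* Let $V_r$ be a smallest $2^{-r}$-net of the tasks, and take $q$ so large that $V_q$ contains every task. For $r\ge2$, join each point of $V_r$ to a nearest point of $V_{r-1}$. Join $V_1$ to a root with $W^0=0$, and discard vertices with no task below them. Give each other vertex the network of the task it represents.

This is a lineage with $D_{1,j}=B_j$, and with $D_{r,j}=2^{1-r}\theta_jB_j$ for $r\ge2$. Hence $a_r\le2^{1-r}$, and the Cauchy–Schwarz inequality gives
$$\Phi\le\sum_r2^{1-r}\sqrt{n\,\mathcal N(2^{-r})}\le4\sqrt n\int_0^{1/2}\sqrt{\mathcal N(\epsilon)}\,d\epsilon.\qquad∎$$

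## B Proof of Theorem 2

Different tasks may now move different layers, so the total weight of the side inputs can grow with $L$. We compensate by using Lemma 2(a) with a small $\lambda$. Throughout, $g$ is a standard Gaussian vector, and $\lesssim$ hides universal constants.

**Lemma 5.** *For every dictionary and every $0<\epsilon\le1$,*
$$\mathbb P\big(Z_{\mathcal K}(g)\le Z_{\mathcal D}(g)+6\epsilon\sqrt n\big)\ge2\epsilon^3/5.$$

*Proof.* Repeat each coordinate $J$ times, where $J$ is even, and multiply all prices by $\sqrt J$. Put $n'=nJ$. For $\sigma\in\{\pm1\}^{n'}$, the new functionals equal $\sqrt J\,Z_{\mathcal K}(g_J)$ and $\sqrt J\,Z_{\mathcal D}(g_J)$, where $g_J$ is the vector of block sums of $\sigma$ divided by $\sqrt J$.

For large $J$, take $\lambda=\lfloor\epsilon\sqrt{n'}\rfloor$. The fraction of balanced vectors excluded by Lemma 2(a) is at most
$$\prod_{i=1}^\lambda\Big(1-\frac\lambda{n'/2+i}\Big)\le e^{-\lambda^2/n'}.$$
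Use the coupling from Step 4 of that lemma, in which $\tau$ is independent of $\sum_i\sigma_i$. It shows that $g_J$ satisfies the required inequality with probability at least
$$\big(1-e^{-\lambda^2/n'}\big)\,\mathbb P\Big(\Big|\sum_i\sigma_i\Big|\le\epsilon\sqrt{n'}\Big).$$
As $J\to\infty$, this tends to $(1-e^{-\epsilon^2})\,\mathbb P(|\zeta|\le\epsilon)\ge2\epsilon^3/5$, where $\zeta$ is standard normal. The inequality defines a closed set, so the central limit theorem completes the proof. ∎

*Proof of Theorem 2.* Keep the notation of Appendix A.2 for the larger class of lineages, but define $R$ and $U$ using $g$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. It therefore suffices to bound the Gaussian average of each output by a multiple of $\kappa'\Phi$, where $\kappa'=\sqrt{\log(2dL)}$.

Put $\epsilon=1/(L+1)$ and $\theta=\sqrt{8\log(L+1)}$. For each vertex $w$, let
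$$Y_w=\sup_{e\in\mathcal U}\sum_{i\in I_w}g_ie_i,\qquad M_w=\mathbb EY_w+\theta\sqrt{n_w}.$$
By (F4), $\mathbb E(Y_w-M_w)_+\le2\epsilon^4\sqrt{n_w}$.

*The recursion.* Fix $s$, $v$, $r_k$ and $s_k$ as in (5). Sums over $(k,w)$ will run over $1\le k\le k_*$ and the vertices $w\in V_{r_k}$ in the subtree of $v$. Let $\mathcal D$ be the dictionary on $I_v$ that contains $(0,0)$, the signed input coordinates at price $M_0=(\kappa+\theta)\sqrt{n_v}$, and all pairs
$$\Big(\sum_{k,w}\alpha_{k,w}e_{k,w},\ \sum_{k,w}\alpha_{k,w}M_w\Big),\qquad0\le\alpha_{k,w}\le s_k,\quad e_{k,w}\in\mathcal U|_{I_w}.$$
Here $e_{k,w}$ is extended by zeros. The vectors lie in the unit cube because $\sum_{k\ge1}s_k\le1$.

With $Q=\sqrt{n_v}+\sum_{k,w}s_k\sqrt{n_w}$, we have $Z_{\mathcal D}\ge0$ and $\mathbb EZ_{\mathcal D}\le2\epsilon^4Q$. Markov's inequality gives $\mathbb P(Z_{\mathcal D}>10\epsilon Q)\le\epsilon^3/5$. By Lemma 5, it follows that $Z_{\mathcal K}\le16\epsilon Q$ with probability at least $\epsilon^3/5$.

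By (5), each unit in layer $j$ receives one side input from $\mathcal D$, in which $\alpha_{k,w}$ is the layer-$j$ norm of the corresponding difference. These norms sum to at most $s_k$ over the layers. The induction in Lemma 3, now with $\Lambda_j=j+1$, gives
$$Y_v\le M_0+\sum_{k,w}s_kM_w+(L+1)Z_{\mathcal K}.$$
The last term is at most $16Q$ with probability at least $\epsilon^3/5$. The lower tail bound in (F4) therefore implies
$$\mathbb EY_v\le M_0+\sum_{k,w}s_kM_w+16Q+\sqrt{2n_v\log(5/\epsilon^3)}\le\sum_{k,w}s_k\mathbb EY_w+A'\kappa'Q$$
for a universal constant $A'$. Summing over $v$ gives
$$U(s)\le4\int_0^sU+A'\kappa'\big(N(s)+4\Phi\big).$$
Integrating as before, we find $\int_0^{s_*}U\lesssim\kappa'\Phi$. If $S_{>0}>1/8$, this bounds $R(\mathcal U)$ and we are done.

*The fixed root.* Suppose that $S_{>0}\le1/8$. For $w\in V_r$ with $r\ge1$, write $S_w=S_r$, so that $\Phi=\sum_wS_w\sqrt{n_w}$. Define
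$$b_j(\mathbf W)=\sum_{j'\le j}\sum_w\|W_{j'}^w-W_{j'}^{\mathrm{pa}(w)}\|_\infty M_w,\qquad\xi_j'=\max_u\mathbb E\sup_{\mathbf W}\big[\langle g,h_{j,u}\rangle-b_j(\mathbf W)\big].$$
Then $b_j\ge0$ and $\xi_0'=0$. The constant lineage shows that $\xi_j'\ge0$.

Remove the activation by (F3) and split the weights as in Lemma 4. The expression in the supremum becomes at most
$$\sum_{u'}|W^0_{j,u,u'}|\big(\pm\langle g,h_{j-1,u'}\rangle-b_{j-1}\big)+\sum_wS_w(Y_w-M_w)_+,$$
where the signs are those of the fixed weights. Thus $\xi_j'\le\xi_{j-1}'+2\epsilon^4\Phi$. Moreover,
$$b_L\le\sum_wS_wM_w=\int_0^{s_*}U+\theta\Phi.$$
The Gaussian average of each output is at most $\xi_L'+\sup_{\mathbf W}b_L\lesssim\kappa'\Phi$, as required. ∎

The factor $\sqrt{\log L}$ does occur. Take $L\ge2$, one task with $m\ge\log_2L$, one stage, $B_j=1$ and $\varphi=|\cdot|$. Let the inputs be $(h_0,1)$ with $h_0$ uniform on $[0,1]$. Let the root carry the constant coordinate forward and compute
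$$h_j=|(1-\beta_j)h_{j-1}-\beta_j|,\qquad\beta_j=1/(2^{j+1}-1).$$
The $j$th pre-activation is uniform on $[-\beta_j,\beta_j]$, and the signs $\chi_1,\dots,\chi_L$ of the pre-activations are independent and uniform.

For almost every sample and all sufficiently small $S$, replacing the weight $-\beta_j$ by $-\beta_j+S$ changes the output by $S\prod_{k>j}(1-\beta_k)\prod_{k\ge j}\chi_k$. The first product is at least $1/2$, and the second products are $L$ independent signs. By (7) below, there is a sample on which the normalised Rademacher complexity is at least a constant times $S\sqrt{\log(L)/m}$ for all small $S$.

## C Proof of Theorem 3

We use an elementary estimate. If $Y_1,\dots,Y_M$ are independent sums of $N\ge1$ uniform signs, with $M\ge2$, then
$$\mathbb E\max_iY_i\gtrsim\sqrt{Nk},\qquad k=\min\{N,\lfloor\log_2M\rfloor\}.\tag{7}$$
To see this, take $k$ blocks of length $\lfloor N/k\rfloor$ in each sum. Write each block total as its modulus times an independent sign, and select a sum with the most positive block signs. All $k$ of its signs are positive with probability at least $1-1/e$. The selection is independent of the moduli and of the unused terms. By Khintchine's inequality, the selected sum has mean at least $(1-2/e)k\sqrt{\lfloor N/k\rfloor/2}$.

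Since the ReLU is positively homogeneous, we may take $C_\infty=B_j=1$ and absorb $C_\infty B$ into $\rho$. We may also assume that $\bar S>0$.

*The networks.* All inputs and weights will be nonnegative, so the ReLU acts as the identity. Put $\epsilon_{r,j}=a_rD_{r,j}/(2S_r)$, or zero if $S_r=0$, and let $\epsilon_j=\sum_r\epsilon_{r,j}$. Then $\sum_j\epsilon_j\le1/2$.

Each hidden layer of the root has $d$ units that copy the input and $c$ accumulators. The last layer has only the accumulators. These start with zero weights in layer 1. In layer $j\ge2$, each takes its predecessor with weight $1-\epsilon_j$.

A vertex $v\in V_r$ chooses nonnegative vectors $w^{v,u}$ with $\|w^{v,u}\|_1\le1$, one for each output $u$. In each layer $j$, it adds $\epsilon_{r,j}w^{v,u}$ to the weights from the input, or its copies, to accumulator $u$. This satisfies (2). The coefficient of $\langle w^{v,u},x\rangle$ in the output is
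$$\sum_j\epsilon_{r,j}\prod_{j'>j}(1-\epsilon_{j'})\ge a_r/4.$$
After scaling the vectors down, we can therefore realise every family
$$f^t_u(x)=\frac14\sum_ra_r\langle w^{v_r(t),u},x\rangle,\tag{8}$$
where $v_r(t)$ is the ancestor of $t$ at level $r$.

*The inputs.* Let $F$ be the least power of two with $F\ge\max\{2,K^2\}$, so that $F\le2+2K^2$. Put $p=\lfloor\frac12\log_2d\rfloor$ and $\Omega=\{1,\dots,p\}\times\mathbb F_F$. For $\varepsilon\in\{\pm1\}^p$ and a polynomial $P$ of degree at most three over $\mathbb F_F$, define
$$\chi_{\varepsilon,P}(i,z)=\varepsilon_i(-1)^{\operatorname{Tr}P(z)}.$$
There are $2^pF^4\le d$ such choices.

For uniformly random $P$, the signs at distinct points $z$ are four-wise independent. Comparing second and fourth moments gives, for every $\vartheta\in\mathbb R^\Omega$,
$$\max_{\varepsilon,P}\langle\vartheta,\chi_{\varepsilon,P}\rangle\ge\sum_i\mathbb E_P\Big|\sum_z\vartheta(i,z)(-1)^{\operatorname{Tr}P(z)}\Big|\ge\sum_i\frac{\|\vartheta(i,\cdot)\|_2}{\sqrt3}\ge\eta\|\vartheta\|_1,$$
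where $\eta=1/\sqrt{3F}$. By separation, the convex hull of these functions contains $[-\eta,\eta]^\Omega$.

Let $x(\omega)$ have coordinates $(1+\chi_{\varepsilon,P}(\omega))/2$, padded with zeros. Then for every $\beta:\Omega\to\{0,1\}$ there is a probability vector $w$ with $\langle w,x(\omega)\rangle=(1+\eta\beta(\omega))/2$ for all $\omega$.

*The outputs.* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{0,1\}^c$ with pairwise Hamming distances at least $c/4$ and $|\mathcal C|\ge\max\{2,e^{c/8}\}$. Put $s_k=4^{-k}\bar S$. By monotonicity, $\Phi\le3\sum_{k\ge1}s_kN(s_k)$, so we can fix $k_*$ with
$$\sum_{k=1}^{k_*}s_kN(s_k)\ge\Phi/6.$$

For each $1\le k\le k_*$, let every vertex at level $r(s_k)$ choose a map $\Omega\to\mathcal C$. Each coordinate of this map determines a probability vector as above. View the sum in (8) as an integral over $s\in(0,\bar S)$, in which stage $r$ occupies the set $\{s:r(s)=r\}$. Use the vectors chosen at scale $k$ for $s\in[s_k/4,s_k)$, and use zero for all other $s$. Since $r(s)\ge r(s_k)$ on that interval, averaging over each stage gives valid vectors $w^{v,u}$. The resulting outputs are
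$$f^t(x(\omega))=f_*+\mu\sum_{k=1}^{k_*}s_k\beta_k,\qquad\mu=\frac{3\eta}{32}.\tag{9}$$
Here $f_*$ is a fixed vector, and $\beta_k\in\mathcal C$ is the codeword chosen for $\omega$ at scale $k$ by the relevant ancestor of $t$.

*The loss.* A label is a table of signs $y(k,\beta)$, for $k\le k_*$ and $\beta\in\mathcal C$. On points of the form (9), define
$$\ell(y,\cdot)=\frac12-\frac{\rho\mu\sqrt c}{8}\sum_ks_k\,y(k,\beta_k).$$
Suppose that two sequences of codewords first differ at $k$. The corresponding points differ by at least $\frac23\mu s_k$ in at least $c/4$ coordinates, so their distance is at least $\mu s_k\sqrt c/3$. Their losses differ by at most $\rho\mu s_k\sqrt c/3$. The loss is therefore well defined and $\rho$-Lipschitz on these points. It lies within $\eta K/256<1/2$ of $1/2$. Extend it to $\mathbb R^c$ with the same Lipschitz constant, and clip it to $[0,1]$.

*The gap.* In every task, draw $\omega$ and $y$ independently and uniformly. Every network of the form (9) then has expected loss $1/2$. Choosing all codewords to minimise the training loss gives
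$$G(\mathbf W)=\frac{\rho\mu\sqrt c}{8n}\sum_ks_k\sum_{v\in V_{r(s_k)}}\ \sum_{\omega\in\Omega}\ \max_{\beta\in\mathcal C}\sum_{i\in I_v:\ \omega_i=\omega}y_i(k,\beta).$$
The number of terms in the innermost sum is binomial with mean $n_v/(pF)\ge c$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/8$. By (7), each maximum therefore has expectation $\gtrsim\sqrt{cn_v/(pF)}$. Summing over the $pF$ values of $\omega$ gives
$$\mathbb E\sup_{\mathbf W}G(\mathbf W)\gtrsim\frac{c\rho\,\mu\sqrt{pF}}{n}\sum_{k=1}^{k_*}s_kN(s_k)\gtrsim c\rho\sqrt{\log(2d)}\,\frac\Phi n.$$
Restoring the factor $C_\infty B$ completes the proof. ∎
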